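\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mstar}{\mathcal{M}^*}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title{Mergings of Menger's Paths in Acyclic Networks\\ with Unequal Min-Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take an acyclic directed network with two source--sink pairs whose min-cuts are $m\le n$, and choose a maximum set of edge-disjoint paths for each pair so that the two sets merge as seldom as possible. Let $\mcm(m,n)$ be the largest number of mergings that can be forced in this way. Xu, Shang and Han gave a lower bound of order $mn$ and an upper bound of order $mn^2$. We determine the dependence on the larger min-cut: up to absolute constant factors, $\mcm(m,n)$ equals $(n/m)\,\mcm(m,m)$. We also show that $\mcm(m,n)$ is $\Omega(m^{1.344}n)$ and $O(m^2n)$, and that there is a single exponent $\alpha\in(2.344,3]$ such that $\mcm(m,n)=n\,m^{\alpha-1+o(1)}$ as $m\to\infty$, uniformly in $n\ge m$. For three paths we obtain the exact value $\mcm(3,n)=5n-2$, in place of the upper bound $14n$.
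\end{abstract}

\section{Introduction and Notations}

Let $G$ be an acyclic directed graph, possibly with parallel edges, with sources $S_1,\ldots,S_l$ and distinct sinks $R_1,\ldots,R_l$. If the min-cut between $S_i$ and $R_i$ is $c_i$, any $c_i$ edge-disjoint paths from $S_i$ to $R_i$ are called a group of \emph{Menger's paths}. Two paths \emph{merge} at an edge $e$ if both contain $e$ and they arrive at $e$ along different edges. Their maximal common subpath starting with $e$ is a \emph{merging}. Choose one group for each pair so as to minimize the number of edges at which paths merge, and call this minimum $M(G)$. The supremum of $M(G)$ over all graphs with the given min-cuts is written $\mcm(c_1,\ldots,c_l)$ when the sources are distinct, and $\mstar(c_1,\ldots,c_l)$ when they coincide.

These functions come from network coding. In a multicast network, packets need to be combined only where paths to different sinks merge. So $\mstar$ bounds the number of encoding operations, however large the network is.

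Langberg, Sprintson and Bruck~\cite{LSB} proved, in another language, that $n(n-1)/2\le\mstar(n,n)\le n^3$. Han~\cite{Han} proved that $\mcm(m,n)\le mn(m+n)/2$. Xu, Shang and Han~\cite[Section 4]{XSH} sharpened these estimates to
\begin{align}
(n-1)^2&\le\mstar(n,n)\le\lceil n/2\rceil(n^2-4n+5),\nonumber\\
2mn-m-n+1&\le\mcm(m,n)\le m+n-1+(mn-2)\floor{\tfrac{m+n-2}{2}}.\label{old}
\end{align}
For $m\le n$, the two sides of (\ref{old}) differ by a factor of order $n$. It is known from~\cite{Han} that $\mcm(m,n)\le C_mn$ for each fixed $m$, with a loose constant $C_m$ produced by a recursion. Exact formulas were known for $m\le2$, namely $\mcm(1,n)=n$ and $\mcm(2,n)=3n-1$. For $m=3$, the paper~\cite{XSH} proves $\mcm(3,n)\le14n$ and $\mcm(3,3)=13$, and reports the values $18,23,28$ for $n=4,5,6$ from a computer search.

Our main result (Theorem~\ref{main}) reduces the two-parameter problem to its diagonal: there is an absolute constant $C$ such that
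\[
\floor{\frac nm}\mcm(m,m)\le\mcm(m,n)\le C\,\frac nm\,\mcm(m,m)\qquad(1\le m\le n).
\]
The first inequality is due to Han~\cite{Han}; the content is in the second. On the way we show (Theorems~\ref{lower} and~\ref{upper}) that
\[
\tfrac1{28}\,m^{1.344}\,n\le\mcm(m,n)=O(m^2n)\qquad(1\le m\le n).
\]
This raises the lower bound in (\ref{old}) by a factor of order $m^{0.344}$ and reduces the upper bound by a factor of order $n/m$. We also prove that $\mcm(3,n)=5n-2$ for all $n\ge1$ (Theorem~\ref{three}), and that $\mstar(n,n)$ has the same order as $\mcm(n,n)$. It follows that one exponent $\alpha$ governs both functions (Theorem~\ref{exponent}). We do not determine $\alpha$, and we do not improve the cubic upper bound for $m=n$. The constants in our general upper bounds are large and have not been optimized.

When the sources are distinct, we assume that no edge enters a source or leaves a sink. Nothing is lost: attaching new terminals to $S_i$ and $R_i$ by $c_i$ parallel edges preserves the min-cuts and does not decrease $M(G)$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

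\section{Related Structures}

\subsection{Webs}

A \emph{web} is a finite graph $W$, with black and white nodes and with edges of types $1,2,3$, such that
\begin{enumerate}
\item every edge joins a black node to a white node, and every node has at most one edge of each type;
\item for $i=1,2,3$, the digraph $D_i$ is acyclic, where $D_i$ directs the edges of type $i$ from white to black and all other edges from black to white.
\end{enumerate}
A node with no edge of type $i$ is said to have a \emph{leg} of type $i$, whose color is that of the node. We write $|W|$ for the number of nodes and $\partial W$ for the number of legs. Permuting the types, exchanging the colors or passing to a subgraph gives another web. A set of nodes is identified with the web that it induces.

Let $\{i,j,k\}=\{1,2,3\}$. A \emph{$k$-strand}, or a strand of \emph{kind} $k$, is a component of $W$ after the edges of type $k$ are deleted. It is a directed path in $D_i$, and the reverse path in $D_j$. Let $s_k$ be the number of $k$-strands, and put $\nu(W)=s_2+s_3$. There are $2s_k$ legs of types $i$ and $j$ together. Hence $\partial W=s_1+s_2+s_3$ and $s_1\le s_2+s_3$, so that
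\begin{equation}\label{legs}
\nu(W)\le\partial W\le2\nu(W).
\end{equation}

Fix a topological order of each $D_i$. Two nodes on a common $k$-strand are compared in opposite ways by the orders of $D_i$ and $D_j$. Three orders cannot pairwise disagree on a pair of nodes. So a node is determined by its three strands, and
\begin{equation}\label{cubic}
|W|\le s_1s_2s_3.
\end{equation}

\begin{lem}\label{web}
$2\mcm(m,n)$ is the largest number of nodes in a web with $s_3\le m$ and $s_2\le n$. A largest such web has no legs of type $1$.
\end{lem}

\begin{proof}
A largest web $W$ exists by (\ref{cubic}). It has no leg of type $1$, since a new node of the opposite color could be attached there without changing $s_2$ or $s_3$.

Form $G$ from $D_1$ as follows. Join $S_1$ to each white node with a leg of type $2$, and join each black node with such a leg to $R_1$. Do the same for $S_2,R_2$ and type $3$. The $3$-strands extend to paths $\phi$ from $S_1$ to $R_1$, and the $2$-strands extend to paths $\psi$ from $S_2$ to $R_2$. Add direct edges $S_i\to R_i$ until these groups have $m$ and $n$ paths.

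Any group of Menger's paths from $S_1$ to $R_1$ uses all edges at $S_1,R_1$ and none at $S_2,R_2$. Its flow therefore differs from that of $\phi$ by a circulation in $D_1$ that is nonpositive on types $1,2$ and nonnegative on type $3$. Reversing types $1,2$ turns $D_1$ into the acyclic digraph $D_2$, so this circulation is zero. As the paths of $\phi$ are internally vertex-disjoint, $\phi$ is the only group. The same holds for $\psi$, using $D_3$. The mergings are the edges of type $1$, so $M(G)=|W|/2$.

Conversely, take any $G$ with min-cuts $m,n$, and groups $\phi,\psi$ with $M(G)$ mergings. For each merging create a white node for its start and a black node for its end, and join them by an edge of type $1$. For two mergings consecutive on a $\phi$-path (respectively, a $\psi$-path), join the black node of the first to the white node of the second by an edge of type $2$ (respectively, $3$). The edges represent edge-disjoint paths of $G$, which are nontrivial for type $1$. Hence $D_1$ is acyclic.

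Suppose that $D_2$ has a directed cycle. Remove its edges of types $1,2$ from the flow $\phi$, and add its edges of type $3$. Decomposing the new flow in $D_1$, and keeping the initial and final segments of $\phi$, gives a new group $\phi'$ of Menger's paths. This group can merge with $\psi$ only at the first edge of an old merging, and only if it arrives there along the old $\phi$-segment. The cycle contains an edge of type $2$, because no other edges leave white nodes in $D_2$. The merging at the white end of that edge is lost, contrary to minimality. So $D_2$ is acyclic, and likewise $D_3$. We have a web with $2M(G)$ nodes, $s_3\le m$ and $s_2\le n$.
\end{proof}

\begin{rem}
Lemma~\ref{web} restates the rerouting criterion of~\cite{Han,XSH}. The $1$-strands are the AA-sequences of~\cite{XSH}, and (\ref{cubic}) is the counting argument behind the cubic bounds of~\cite{LSB,Han,XSH}. The purpose of the restatement is to make the two groups of paths and the AA-sequences interchangeable.
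\end{rem}

\subsection{Drawings and levels}

Contracting the edges of type $i$ in $D_i$ leaves an acyclic digraph. Indeed, a cycle would enter each contracted edge at its white end and leave at its black end, so it would lift to $D_i$. Number the vertices of each contracted digraph in topological order, and negate the second and third numberings. This gives integer functions $X,Y,Z$ on the nodes. From the black end of an edge to its white end, their increments have the signs
\begin{equation}\label{signs}
\text{type 1: }(0,-,-),\qquad\text{type 2: }(+,0,-),\qquad\text{type 3: }(+,-,0).
\end{equation}
Two nodes have the same $X$ (respectively, $Y$) only if an edge of type $1$ (respectively, $2$) joins them. We \emph{draw} the web by placing each node at $(X,Y)$ and using straight edges. Subgraphs inherit the drawing.

A \emph{track} is a two-way infinite lattice path in which each step increases $X$ or $Y$ by one. By (\ref{signs}), every $3$-strand is contained in a track. With $X+Y$ as abscissa and $Y-X$ as height, a track is the graph of a function with slopes $\pm1$. Words such as ``above'' and ``left'' will always refer to these coordinates.

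Given $m$ tracks, let $L_j$ be the pointwise $j$-th highest of them. As is usual for arrangements of curves, we call $L_1\ge\cdots\ge L_m$ the \emph{levels}. Tracks can cross only at lattice points, so the levels are again tracks, and they have the same union as the given ones.

\section{Exact Values}

In this section we show that the lower bound in (\ref{old}) is attained whenever $m=3$. The proof sweeps along the middle level, and pays for the nodes with a potential that depends on at most four segments. The later sections do not use it.

\begin{thm}\label{three}
For every $n\ge1$,
\[
\mcm(3,n)=5n-2.
\]
\end{thm}

\begin{proof}
The inequality ``$\ge$'' is the lower bound in (\ref{old}), which is~\cite[Theorem 4.6]{XSH}. By Lemma~\ref{web}, it remains to show that $|W|\le10n-4$ for every web $W$ with $s_3\le3$, $s_2=n\ge1$ and no legs of type $1$. Such a web has $2n$ legs of type $3$.

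\medskip
\noindent\underline{The picture.}
Draw $W$, and extend each $3$-strand to a track by two rays of constant $Y$. If $s_3<3$, add lines of constant $Y$ that avoid the nodes, to have three distinct tracks. Call the maximal straight pieces of the tracks \emph{wires}. The edges of type $1$ are \emph{rising} wires, and all other wires are \emph{falling}. We call the black nodes \emph{peaks} and the white nodes \emph{valleys}. Two tracks meet only where a rising and a falling wire cross at interior points, and no point lies on all three.

Draw each leg of type $3$ as a ray of constant abscissa, coming down into its valley or going down from its peak. These rays and the edges of type $3$ are called \emph{drops}. By (\ref{signs}), drops descend more steeply than wires. So a drop meets each level at most once, and does so in the order $L_1,L_2,L_3$. Bend the drops slightly, keeping their ends and their steepness, so that their interiors avoid nodes and crossings and no two of them meet on a level.

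The \emph{value} of a drop is the value of $Z$ at its end or ends. Give the wires distinct values, each larger than $Z$ at the white end of the wire and smaller than $Z$ at its black end, where these ends exist. Thus the wires at the peak of a drop have smaller values than the drop, and the wires at its valley have larger values.

\medskip
\noindent\underline{Gaps and stored wires.}
The crossings of $L_1$ with $L_2$ (\emph{upper crossings}) divide the region between these levels into \emph{upper gaps}. Define \emph{lower crossings} and \emph{lower gaps} in the same way from $L_2$ and $L_3$. The leftmost upper gap and the rightmost lower gap are \emph{exceptional}, and the others are \emph{ordinary}. Along an ordinary upper gap, $L_1$ begins rising and ends falling. Along an ordinary lower gap, $L_3$ begins falling and ends rising. Along an exceptional gap, the outer level begins and ends falling.

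Sweep $L_2$ from left to right. An \emph{event} is a crossing, a valley, a peak, or a \emph{passage} of a drop through $L_2$. While the sweep is beside a gap, we keep some wires of its outer level in an upper or lower \emph{store}.
\begin{itemize}
\item For an ordinary gap, the first wire is stored from the start of the gap until the event of the drop attached to the first node of the outer level in that gap. This drop \emph{deletes} the wire. The last wire is \emph{inserted} at the event of the drop attached to the last such node, and is stored until the gap ends.
\item The same rules apply to the exceptional gaps, except that the upper one omits the rule for the first wire and the lower one omits the rule for the last wire. If the outer level has no node in the gap, its only wire is stored throughout.
\end{itemize}
Each store holds at most one wire of each direction. At its event, a drop of value $z$ performs some, possibly none, of four \emph{actions}:
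\begin{center}
\begin{tabular}{ll}
(a) delete the upper rising wire, & whose value is less than $z$;\\
(b) insert the upper falling wire, & whose value is less than $z$;\\
(c) delete the lower falling wire, & whose value is greater than $z$;\\
(d) insert the lower rising wire, & whose value is greater than $z$.
\end{tabular}
\end{center}
Only (a), (b) can occur at a valley, and only (c), (d) at a peak.

\medskip
\noindent\underline{Weights.}
Consider an upper gap in which $L_1$ has $p$ peaks and is crossed by $q$ drops. Those $q$ drops are legs, and so are the drops at the valleys of $L_1$. Exactly $j=p+q$ drops traverse the gap. Define its \emph{score} as the number of its nodes on $L_1$, minus five times the number of white legs of type $3$ that meet $L_1$ there. The score is
\begin{align*}
(2p-1)-5(p-1+q)&=4-3j-2q&&\text{for an ordinary gap},\\
2p-5(p+q)&=-3j-2q&&\text{for the exceptional gap}.
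\end{align*}
Score the lower gaps in the same way, using $L_3$, its valleys and the black legs. Every leg of type $3$ is counted exactly once. So $|W|-10n$ is the sum of the scores plus the number of nodes on $L_2$.

Each exceptional gap has $j\ge1$. To see this, note first that some drop reaches $L_2$, since a white leg either crosses $L_1$ or ends on $L_1$ in a gap that has a peak. As $L_2$ begins falling, its first event is not a peak or an upper crossing. It is not a lower crossing either, because a drop traverses the ordinary gap before that crossing. So it is a valley or a passage, and its drop traverses the exceptional upper gap. The argument for the last event and the exceptional lower gap is symmetric.

Now let each gap distribute $-3$ to every drop traversing it, and $2$ for each action on its store. An ordinary gap distributes $4-3j$, which exceeds its score by $2q$. An exceptional gap distributes at least $2$ more than its score: either it has one action, or $p=0$ and $q=j\ge1$. Add $1$ for each node on $L_2$. An event with $t$ actions then has \emph{weight}
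\[
0\ \text{ (crossing)},\qquad 2t-2\ \text{ (valley or peak)},\qquad 2t-6\ \text{ (passage)}.
\]

We make one adjustment. Call a passage \emph{special} if its actions are exactly (a), (b) and another drop traverses its upper gap, or if they are exactly (c), (d) and another drop traverses its lower gap. That gap is ordinary, with $p=1$ and $q\ge1$, and it serves only one special passage in this way. We use its excess to lower the weight of the passage from $-2$ to $-4$. We still have
\begin{equation}\label{weights}
|W|-10n\le(\text{sum of the weights})-4.
\end{equation}

\medskip
\noindent\underline{The potential.}
Between events, call the wire followed by $L_2$ the \emph{current} wire. The \emph{counted} wires are the stored wires, together with the current wire unless two stored wires already have its direction. So at most two wires of each direction are counted. Identifying wires with their values, put
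\[
\Phi=\sum\operatorname{sgn}(f-r),
\]
where $r$ runs over the counted rising wires and $f$ over the counted falling wires. Raising the value of a rising wire, or lowering that of a falling wire, does not increase $\Phi$.

No rising wire is counted at either end of the sweep, so $\Phi$ starts and ends at $0$. By (\ref{weights}), it suffices to show that at every event the change $\Delta$ of $\Phi$ is at most minus the weight. Exchanging upper with lower and rising with falling, while negating all values, preserves $\Phi$ and the list of actions. This leaves three cases.

\medskip
\underline{Case 1:} an upper crossing. Just before it, the upper store holds only the falling wire of the crossing, and the rising wire is current. Just after it, their roles are exchanged. Both are counted at both times, so $\Delta=0$.

\medskip
\underline{Case 2:} a valley whose drop has value $z$. The current wire changes from a falling wire $f>z$ to a rising wire $r>z$. Let $r_0<z$ and $f_0<z$ be the wires in actions (a) and (b), when these occur.

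Suppose there is no action, and that $g$ rising and $h$ falling wires are stored. Removing $f$ changes $\Phi$ by at most $g$, and not at all if $h=2$. Adding $r$ changes it by at most $h$, and not at all if $g=2$. Hence $\Delta\le2$.

With (a) alone, first remove $f$. If $f$ was counted, its at most two terms included $\operatorname{sgn}(f-r_0)=1$, so $\Phi$ does not increase. Then replace $r_0$ by the larger $r$, which is counted. Hence $\Delta\le0$.

With (b) alone, $f$ was counted, and we replace it by the smaller $f_0$. Then add $r$. If $r$ is counted, its at most two terms include $\operatorname{sgn}(f_0-r)=-1$. Hence $\Delta\le0$.

With both actions, the counted wires $r_0,f$ are replaced by $r,f_0$. Their term changes from $1$ to $-1$ and no other term increases. Hence $\Delta\le-2$.

\medskip
\underline{Case 3:} a passage with $t$ actions. The current wire does not change. Actions (a), (d) together replace the only stored rising wire by a larger one. Actions (c), (b) together replace the only stored falling wire by a smaller one. Neither \emph{replacement} increases $\Phi$. Note also that the wires in (a), (c) form a term $1$, and the wires in (b), (d) form a term $-1$.

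A single action adds a counted wire, removes one, or exchanges one with the current wire. So it changes $\Phi$ by at most $4$. Call the action \emph{safe} if its wire differs in direction from the current wire, or if at most one wire of the opposite direction is stored. A safe action creates or destroys at most two terms in total. It therefore increases $\Phi$ by at most $2$, and does not increase it if it destroys a term $1$ or creates a term $-1$.

If $t\le1$, the weight is at most $-4$, and $\Delta\le4$. If $t=4$, there are two replacements and one term changes from $1$ to $-1$, so $\Delta\le-2$. If $t=3$, two actions form a replacement, and the third is therefore safe. Perform it before the replacement if it is a deletion, and afterwards if it is an insertion. It then destroys a term $1$ or creates a term $-1$, so $\Delta\le0$.

Let $t=2$. A replacement gives $\Delta\le0$. For two insertions, insert first the wire with the direction of the current wire. Both actions are safe and the second creates a term $-1$, so $\Delta\le2$. For two deletions, delete that wire last. Both actions are safe and the first destroys a term $1$, so again $\Delta\le2$.

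By symmetry, only the pair (a), (b) remains. Performed in this order, both actions are safe. So $\Delta\le4$, which suffices for a special passage.

Otherwise the drop is the only one in its upper gap, and we claim that the lower store holds at most one wire. If the current wire is falling, the next event, if any, is not a peak or an upper crossing. It then lies beside the same upper gap, so it is not a valley or a passage. It must be a lower crossing. If the current wire is rising, the same reasoning applies to the previous event. Next to a lower crossing, and at either end of the sweep, the lower store holds at most one wire. This proves the claim.

Thus at most three wires are current or stored. The current wire can be uncounted only if all three have the same direction, in which case counting it makes no difference. Each of the at most two unchanged wires forms a term with exactly one of the deleted and inserted wires. Hence $\Delta\le2$, and the proof is complete.
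\end{proof}

\section{Bounds}

Let $T(k)$ be the largest number of nodes in a web with exactly $k$ black legs of each type and no white legs. Such a web has $k$ strands of each kind. Isolated black nodes and (\ref{cubic}) give $k\le T(k)\le k^3$. Disjoint unions give $T(k+k')\ge T(k)+T(k')$. In particular $T$ is increasing, and
\begin{equation}\label{add}
T(k)\le\frac{2k}{K}\,T(K)\qquad(1\le k\le K).
\end{equation}

\begin{lem}\label{compare}
A web with at most $k$ legs has at most $T(k)$ nodes. Moreover,
\[
T(k)\le2\mcm(k,k)\le T(4k).
\]
\end{lem}

\begin{proof}
Attach a new black node at each white leg. The new web has at most $2k$ legs, all black. The number of legs of each type equals the number of black nodes minus the number of white nodes. So the three numbers are equal, and are at most $k$. The displayed inequalities now follow from Lemma~\ref{web} and (\ref{legs}).
\end{proof}

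\subsection{A lower bound on $\mcm(m,n)$}

We use a gluing operation that extends the concatenations of~\cite{Han,XSH}. A \emph{scheme} is a digraph with arcs of types $1,2,3$ such that, for each $i$, reversing the arcs of type $i$ gives an acyclic digraph. Place a web at each vertex of a scheme. For each arc $A\to B$ of type $i$, join some black legs of type $i$ in $A$ to equally many white legs of type $i$ in $B$, using no leg twice. The result is a web, since a directed path in $D_i$ that leaves one of the pieces cannot return to it.

For example, a web attaining $T(l)$, directed from black to white, is a scheme. Place a web attaining $T(k)$ at each black node and its color-reversed copy at each white node, and use $k$ edges for each arc. This gives
\begin{equation}\label{mult}
T(kl)\ge T(k)T(l).
\end{equation}
Similarly, join two largest webs from Lemma~\ref{web} along a single arc of type $2$, using as many edges as possible. This gives the inequality of~\cite[Proposition 2.11]{Han},
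\begin{equation}\label{series}
\mcm(m,n+n')\ge\mcm(m,n)+\mcm(m,n').
\end{equation}

We need a second family of pieces. Let $P(k)$ be the largest number of nodes in a web whose legs are as follows: $k$ black legs of each type and, for one type $i$, a further $k$ black and $k$ white legs of type $i$. A white node with two black neighbors shows that $P(1)\ge3$, and disjoint unions show that $P$ is increasing. For fixed $k$, let $T^+$ and $P_i^+$ be webs attaining $T(k)$ and $P(k)$, and let $T^-$ and $P_i^-$ be their color-reversed copies.

\begin{lem}\label{rules}
For every $k\ge1$,
\[
T(3k)\ge3P(k)+2T(k),\qquad P(2k)\ge4P(k)+4T(k).
\]
\end{lem}

\begin{proof}
In both schemes below, each arc stands for $k$ edges. Row $i$ lists the arcs of type $i$, followed by a topological order of the whole scheme with those arcs reversed.

For the first inequality take $u=T^+$, $w=T^-$ and $A_i=P_i^+$ for $i=1,2,3$:
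\[
\begin{array}{c|l|l}
1&u\to A_1,\ A_2\to w&A_1,u,A_3,w,A_2\\
2&u\to A_2,\ A_3\to w&A_2,u,A_1,w,A_3\\
3&u\to A_3,\ A_1\to w&A_3,u,A_2,w,A_1
\end{array}
\]
All legs of $u$ and $w$ are used. The piece $A_i$ keeps $2k$ black legs of type $i$ and $k$ black legs of type $i+1$ (modulo $3$). So the result has $3k$ black legs of each type and no others.

For the second inequality take copies $u,u'$ of $T^+$, copies $w,w'$ of $T^-$, $A_i=P_i^-$ for $i=1,2,3$, and $B=P_3^+$:
\[
\begin{array}{c|l|l}
1&u\to A_2,\ u'\to A_3,\ B\to w,\ A_1\to w'&A_2,u,A_3,u',w,B,w',A_1\\
2&u\to A_3,\ u'\to A_1,\ A_2\to w,\ B\to w'&A_1,u',A_3,u,w',B,w,A_2\\
3&u\to B,\ u'\to w,\ A_3\to w'&B,u,A_2,w,u',A_1,w',A_3
\end{array}
\]
All legs of $u,u',w,w'$ are used. In units of $k$, the piece $A_1$ keeps white legs of types $1,1,3$, the piece $A_2$ keeps white legs of types $2,2,3$, the piece $A_3$ keeps white legs of types $3,3$, and $B$ keeps black legs of types $3,3$. These are the legs of $P_3^-$ with parameter $2k$.
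\end{proof}

Let $\theta$ be the unique solution greater than $2$ of
\[
(2^\theta-4)(3^\theta-2)=12.
\]
The left side is $11.99\ldots$ at $2.344$ and $12.04\ldots$ at $2.345$. So $2.344<\theta<2.345$, and in particular $2^\theta>5$ and $3^\theta<14$.

\begin{thm}\label{lower}
For every $k\ge1$ we have $T(k)\ge(k+1)^\theta/7$. Consequently, for $1\le m\le n$,
\[
\mcm(m,n)\ge\tfrac1{28}\,m^{\theta-1}n.
\]
\end{thm}

\begin{proof}
Put $\zeta=(3^\theta-2)/3<4$, so that $3\zeta+2=3^\theta$ and $4\zeta+4=2^\theta\zeta$. We prove by induction that
\[
7T(k)\ge(k+1)^\theta,\qquad 7P(k)\ge\zeta(k+1)^\theta.
\]
The bounds for $T(1)$, $T(2)$ and $P(1)$ follow from $T(k)\ge k$ and $P(1)\ge3$. For $k\ge3$ and $q=\floor{k/3}$, Lemma~\ref{rules} gives
\[
7T(k)\ge(3\zeta+2)(q+1)^\theta=(3q+3)^\theta\ge(k+1)^\theta.
\]
For $k\ge2$ and $q=\floor{k/2}$, it gives
\[
7P(k)\ge(4\zeta+4)(q+1)^\theta=\zeta(2q+2)^\theta\ge\zeta(k+1)^\theta.
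\]
Finally, (\ref{series}) and Lemma~\ref{compare} yield $\mcm(m,n)\ge\floor{n/m}T(m)/2\ge nT(m)/(4m)$.
\end{proof}

\subsection{An upper bound on $\mcm(m,n)$}

Say that a drawn web, or a subgraph of one, is \emph{$m$-thin} if its nodes and its edges of types $1$ and $2$ lie in the union of $m$ tracks. Let $\rho(m)$ be the supremum of $|W|/\nu(W)$ over nonempty $m$-thin webs.

We would like to halve $m$ by cutting along a middle level, but that level may be crossed very often. Instead we cover it by rectangles with $O(m)$ legs each and remove those rectangles. The resulting recursion loses a constant factor at each step. The superquadratic growth in Theorem~\ref{lower} absorbs this loss.

\begin{lem}\label{halve}
For even $m$,
\[
\rho(m)\le\frac94\,\rho(m/2)+\frac9{128}\,\frac{T(64m)}m.
\]
\end{lem}

\begin{proof}
Let $W$ be $m$-thin. Alter the tracks far from $W$ so that on each of them both $X$ and $Y$ run from $-\infty$ to $\infty$. Let $\Gamma$ be the level $L_{m/2+1}$. We shall choose successive lattice points $(a_j,b_j)$, $1\le j\le J$, on $\Gamma$, possibly with $J=0$. With $a_0=b_0=-\infty$ and $a_{J+1}=b_{J+1}=\infty$, they partition the plane into \emph{cells}
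\[
Q_{ij}=\{a_{i-1}\le X<a_i,\ \ b_{j-1}<Y\le b_j\},\qquad1\le i,j\le J+1.
\]
Let $W_j$ be the web induced by the nodes in $Q_{jj}$.

The points are chosen greedily. Suppose that $j-1$ have been chosen. If the nodes with $X\ge a_{j-1}$ and $Y>b_{j-1}$ induce a web with $\nu<27m$, stop. Otherwise move $(a_j,b_j)$ along $\Gamma$, starting from the previous point (from the far left if $j=1$), until $\nu(W_j)\ge27m$ for the first time. One step adds at most two nodes, and each node raises $\nu$ by at most $2$. Thus
\begin{equation}\label{greedy}
\nu(W_j)\ge27m\quad(j\le J),\qquad\nu(W_j)\le27m+3\le30m\quad(j\le J+1).
\end{equation}

Obtain $W'$ by deleting the edges of types $1$ and $2$ whose ends lie in different cells. Each track crosses a line $X=a_j-\frac12$ or $Y=b_j+\frac12$ once, so at most $mJ$ edges of each type are deleted. Deleting an edge of type $1$ raises $\nu$ by $2$, and deleting one of type $2$ raises it by $1$. Hence
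\[
\nu(W')\le\nu(W)+3mJ.
\]

Let $W^+$ and $W^-$ be the webs induced in $W'$ by the cells with $i<j$ and with $i>j$, respectively. The former cells lie strictly above $\Gamma$, so $W^+$ is covered by $L_1,\ldots,L_{m/2}$. The latter lie on or below $\Gamma$, so $W^-$ is covered by the remaining levels. Both webs are therefore $(m/2)$-thin.

A $3$-strand of $W'$ stays in one cell. A $2$-strand of $W'$, directed as in $D_1$, changes cells only along edges of type $3$. These increase $X$ and decrease $Y$, so $i-j$ strictly increases at each change. Thus each of these strands meets $W^+$ in at most one subpath, meets $W^-$ in at most one subpath, and contributes at most one strand to all the $W_j$ together. It follows that
\[
\nu(W^+),\ \ \nu(W^-),\ \ \sum_j\nu(W_j)\ \le\ \nu(W').
\]
By (\ref{greedy}) we get $27mJ\le\nu(W)+3mJ$, and so $\nu(W')\le\frac98\nu(W)$.

Finally, (\ref{legs}), Lemma~\ref{compare} and (\ref{add}) give, for nonempty $W_j$,
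\[
|W_j|\le T(2\nu(W_j))\le\nu(W_j)\,\frac{T(64m)}{16m}.
\]
Adding $|W^+|$, $|W^-|$ and all the $|W_j|$, we obtain
\[
|W|\le\frac98\,\nu(W)\left(2\rho(m/2)+\frac{T(64m)}{16m}\right).\qedhere
\]
\end{proof}

\begin{lem}\label{strip}
Let $U$ be a set of nodes in a web. If, for some $k\in\{1,2,3\}$, the set $U$ meets at most $m$ of the $k$-strands of that web, then
\[
|U|\le5\,\partial U\,\frac{T(128m)}m.
\]
\end{lem}

\begin{proof}
By (\ref{signs}), a $1$-thin web has no edge of type $3$, so its $2$-strands have at most two nodes. Hence $\rho(1)\le2\le\frac9{128}T(64)$. Let $\mu$ be the power of two with $m\le\mu<2m$. For $2^j\le\mu$, inequality (\ref{mult}) and Theorem~\ref{lower} give
\[
T(64\mu/2^j)\le\frac{T(64\mu)}{T(2^j)}\le7\cdot5^{-j}\,T(64\mu).
\]
Iterating Lemma~\ref{halve}, we find
\[
\rho(\mu)\le\frac9{128}\sum_{j=0}^{\log_2\mu}\Big(\frac94\Big)^j\,\frac{T(64\mu/2^j)}{\mu/2^j}
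\le\frac{63}{128}\,\frac{T(64\mu)}\mu\sum_{j\ge0}\Big(\frac9{10}\Big)^j\le5\,\frac{T(128m)}m.
\]
By symmetry assume $k=3$, and draw the whole web. The strands meeting $U$ extend to tracks, so $U$ is $\mu$-thin. Therefore $|U|\le\rho(\mu)\nu(U)\le\rho(\mu)\,\partial U$.
\end{proof}

A web with $s_3\le m$ and $s_2\le n$, where $m\le n$, has at most $4n$ legs by (\ref{legs}). Lemmas~\ref{web} and~\ref{strip}, together with $T(k)\le k^3$, now give the following.

\begin{thm}\label{upper}
For $1\le m\le n$,
\[
\mcm(m,n)\le10\,\frac nm\,T(128m)=O(m^2n).
\]
\end{thm}

\section{Inequalities}

To compare $\mcm(m,n)$ with $\mcm(m,m)$ itself, we must remove the factor $128$ inside $T$. Here we use Lemma~\ref{strip} for all three kinds of strands.

\begin{lem}\label{double}
There is an absolute constant $C_0$ such that $T(2k)\le C_0T(k)$ for all $k\ge1$.
\end{lem}

\begin{proof}
Put $H=512^3$ and $t=12H$. Let $W$ attain $N=T(2k)$. We may assume that $k\ge128$ and $N\ge t$, since $N$ is bounded otherwise. Put $m=\floor{k/128}\ge k/256$.

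For each $i$, divide a topological order of $D_i$ into $t$ intervals of at most $2N/t$ nodes. A \emph{box} is an intersection of three intervals, one from each order. The $4k$ strands of kinds other than $i$ cover all edges, and they are directed paths in $D_i$. So at most $4k$ edges cross any division point of the $i$-th order. Hence every box has at most $6k+6\cdot4k=30k$ legs.

Call a box \emph{heavy} if it meets more than $m$ strands of $W$ of each kind. Call two boxes \emph{separated} if their intervals differ in all three orders. For separated boxes, two of the orders, say those of $D_i$ and $D_j$, agree on which box comes first. No strand of the third kind then meets both boxes. So a triple of strands, one of each kind, cannot have all its members meet both boxes.

There are $(2k)^3$ triples, and each heavy box accounts for more than $m^3$ of them. A maximal family of pairwise separated heavy boxes thus has at most $(2k/m)^3\le H$ members. Every heavy box shares an interval with some member. Hence the heavy boxes contain at most $3H\cdot2N/t=N/2$ nodes.

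By Lemma~\ref{strip}, every other box has at most $150k\,T(128m)/m\le38400\,T(k)$ nodes. There are at most $t^3$ boxes, so $N\le76800\,t^3\,T(k)$.
\end{proof}

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for $1\le m\le n$,
\[
\floor{\frac nm}\mcm(m,m)\le\mcm(m,n)\le C\,\frac nm\,\mcm(m,m).
\]
\end{thm}

\begin{proof}
The first inequality follows from (\ref{series}). The second follows from Theorem~\ref{upper}, because $T(128m)\le C_0^7\,T(m)\le2C_0^7\,\mcm(m,m)$ by Lemmas~\ref{double} and~\ref{compare}.
\end{proof}

Next we turn to identical sources, and to the rate of growth.

\begin{thm}\label{exponent}
For $n\ge2$ we have $\mstar(n,n)=\Theta(\mcm(n,n))$. Moreover, there is a constant $\alpha$ with $2.344<\theta\le\alpha\le3$ such that, as $m\to\infty$ and uniformly in $n\ge m$,
\[
\mcm(m,n)=n\,m^{\alpha-1+o(1)},\qquad\mstar(m,m)=m^{\alpha+o(1)}.
\]
\end{thm}

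\begin{proof}
Joining two new sources to the common source, by $n$ parallel edges each, shows that $\mstar(n,n)\le\mcm(n,n)$.

For the other direction let $h=\floor{n/2}$, and take the graph attaining $\mcm(h,h)$ that was built in Lemma~\ref{web}. Add a vertex $S$ and $h$ copies of each of the edges $S\to S_1$, $S\to S_2$, $S_1\to R_2$ and $S_2\to R_1$. If $n$ is odd, also add one edge from $S$ to each sink. Both min-cuts from $S$ equal $n$.

Menger's paths to $R_1$ use all edges into $R_1$. The $h$ paths that end with an edge $S_2\to R_1$ exhaust the edges into $S_2$. So $h$ further paths pass through $S_1$ and form a group of Menger's paths in the old graph. The same holds for $R_2$, and hence $\mstar(n,n)\ge\mcm(h,h)$. Since $n\le4h$, Lemmas~\ref{compare} and~\ref{double} give
\[
2\mcm(n,n)\le T(16h)\le C_0^4\,T(h)\le2C_0^4\,\mstar(n,n).
\]

Now put $\alpha=\sup_{k\ge2}\log T(k)/\log k$. Theorem~\ref{lower} and $T(k)\le k^3$ give $\theta\le\alpha\le3$. For each fixed $k\ge2$, monotonicity and (\ref{mult}) give $T(m)\ge T(k)^{\floor{\log_km}}$. Therefore $\log T(m)/\log m\to\alpha$. By Lemmas~\ref{compare} and~\ref{double}, $\mcm(m,m)=\Theta(T(m))$. Theorem~\ref{main} and the first assertion complete the proof.
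\end{proof}

The reduction to the diagonal extends to any number of distinct sources.

\begin{cor}
For $l\ge2$ and $1\le c_1\le\cdots\le c_l$,
\[
\mcm(c_1,\ldots,c_l)=\Theta\Big(\sum_{i<j}\frac{c_j}{c_i}\,\mcm(c_i,c_i)\Big),
\]
with constants independent of $l$.
\end{cor}

\begin{proof}
Han~\cite[Theorem 2.1, Propositions 2.9 and 2.12]{Han} proved that, for every $I\subseteq\{1,\ldots,l\}$,
\[
\sum_{i\in I,\ j\notin I}\mcm(c_i,c_j)\le\mcm(c_1,\ldots,c_l)\le\sum_{i<j}\mcm(c_i,c_j).
\]
The average of the left side over all $I$ is half of the right side. Apply Theorem~\ref{main} to each term.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Han}
G.~Han, Menger's paths with minimum mergings, arXiv:0805.4059.

\bibitem{LSB}
M.~Langberg, A.~Sprintson and J.~Bruck, The encoding complexity of network coding, \emph{IEEE Transactions on Information Theory} 52 (2006), 2386--2397.

\bibitem{XSH}
L.~Xu, W.~Shang and G.~Han, A graph theoretical approach to network encoding complexity, arXiv:1202.0747. Statement numbers refer to this version. See also E.~L.~Xu, W.~Shang and G.~Han, Network encoding complexity: exact values, bounds, and inequalities, \emph{Advances in Mathematics of Communications} 11 (2017), 567--594.

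\end{thebibliography}

\end{document}
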